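\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\W}{\bm{W}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\dd}{\bm{d}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\cR}{\mathsf{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\allowdisplaybreaks

\begin{document}
\title{Pliable Private Information Retrieval with Unequal Demands: When Is Privacy Free?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pliable private information retrieval (PPIR), messages are divided into $\Gamma$ classes, and the user accepts any messages from the classes she wants. We study a user who wants different numbers of messages from different classes. The numbers $\lambda_1\geq\dots\geq\lambda_\Gamma$ are public, and their assignment to the classes must be hidden from any $T$ of $n\geq2$ replicated databases. Protocols have one round and zero error. We determine exactly when privacy costs no extra download. For $T=1$, rate one is achievable if and only if $\lambda_1\leq n\lambda_\Gamma$. For general $T$, allowing the demands to be multiplied by a common integer, the capacity is one if and only if $\lambda_1\leq\rho(n,T)\lambda_\Gamma$, where $\rho(n,T)=\Theta(1+n/T^2)$ is the optimal constant in the approximate inclusion--exclusion problem of Linial and Nisan. The converse covers nonlinear protocols. Thus, the critical coalition size is of order $\sqrt n$, whereas the classical PIR capacity depends on $T$ and $n$ only through $T/n$. The same threshold decides when symmetric privacy is possible without randomness shared by the databases. For $T=1$, with the same scaling, we also find the capacity for all demands on at most three classes, and up to $O(n^{-2})$ for all fixed demands on any number of classes. It is found exactly for large $n$ when at least half of the classes are desired and their demands are distinct.
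\end{abstract}

\section{Introduction}

A personalized news feed is rarely devoted to a single topic. It contains several articles on the reader's favorite subjects and a few on each of the others. The reader may not care which articles she gets, but the proportions reveal her interests. This paper asks how much download is needed to hide these proportions.

Private information retrieval (PIR) was introduced by Chor \emph{et al.}~\cite{CGKS}. Its capacity was determined by Sun and Jafar for noncolluding~\cite{SJ17} and colluding~\cite{SJ18} databases, and Banawan and Ulukus~\cite{BU18} studied the retrieval of several messages. Obead and Kliewer~\cite{OK22} introduced pliable PIR (PPIR), in which the user accepts any messages from her desired classes and hides only the classes. Their problem statement allows a different number of messages from each desired class, but their results are for equal numbers. In that case their bounds are those of PIR with one message per class, and their schemes select representatives of the classes by a public random choice and then run a PIR scheme.

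With unequal numbers, the user can do better by keeping her choice of messages hidden. Privacy may then cost nothing.

\begin{example}\label{ex:first}
Two noncolluding databases store three classes, with messages $a_i$, $b_i$, and $c_i$. The user wants two messages from her favorite class and one from each of the others. She could download one message per class openly and obtain the extra message by PPIR. This costs $3+\frac74$ messages.

Instead, she privately labels two messages of each class by $1,2$ in random order, and names one message per class to each database. Given $(a,b,c)$, the first database returns $(a+c,\,b)$ and the second returns $(a,\,b+c)$. The two queries differ only in the favorite class, as shown in Table~\ref{tab:first}. Each query is a uniformly random triple, whatever the favorite class is. In each row of the table, the four downloaded sums determine four desired messages. The rate is one.
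\end{example}

\begin{table}[h]
\centering
\caption{The protocol of Example~\ref{ex:first}}\label{tab:first}
\begin{tabular}{|c|c|c|c|c|}
\hline
Demand & Query 1 & Query 2 & Answer 1 & Answer 2\\\hline\hline
$(2,1,1)$ & $a_1,b_1,c_1$ & $a_2,b_1,c_1$ & $a_1+c_1,\ b_1$ & $a_2,\ b_1+c_1$\\
$(1,2,1)$ & $a_1,b_1,c_1$ & $a_1,b_2,c_1$ & $a_1+c_1,\ b_1$ & $a_1,\ b_2+c_1$\\
$(1,1,2)$ & $a_1,b_1,c_1$ & $a_1,b_1,c_2$ & $a_1+c_1,\ b_1$ & $a_1,\ b_1+c_2$\\\hline
\end{tabular}
\end{table}

In Example~\ref{ex:first}, the demand is encoded in the overlap of the queries. A coalition of $T$ databases sees the overlaps among its own queries. It therefore faces the problem of Linial and Nisan~\cite{LN90}: estimate the size of a union of $n$ sets from the sizes of the intersections of at most $T$ of them. We prove that this problem gives the exact threshold for capacity one, over all one-round protocols.

We are not aware of earlier capacity results for PPIR with unequal demands. Subsequent work on PPIR has treated a single server and a user with side information~\cite{OLR23,RRR24}. Semantic PIR~\cite{VBU20} has messages of unequal lengths, of which the user wants one. The closest model is the private structured-subset retrieval of Issa and Heidarzadeh~\cite{IH26}, where the user wants a prescribed set of messages from a known family. Their converse excludes rate one as soon as the family has two members, so the effect in Example~\ref{ex:first} requires pliability (see Remark~\ref{rem:fixed}).

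Several of our tools are known. The constant $\rho(n,T)$, its linear programming description, and its order of growth are due to~\cite{LN90}. Set systems with equal low-order intersections are used for secret sharing in~\cite{NS94,BIVW16}. Compressing answers by generic linear combinations follows~\cite{SJmds}, our sums of messages follow~\cite{SJ17,BU18}, and the minimization in Appendix~\ref{app:foot} is the one that defines the principal partition of a submodular function~\cite{Fuj09}.

\subsection{Main Contributions}

We consider one-round, zero-error protocols for $n\geq2$ replicated databases. The capacity allows the demands $\lambda_1\geq\dots\geq\lambda_\Gamma$ to be multiplied by a common integer.
\begin{itemize}
\item For all $n$, $T$, and $\Gamma$, we prove that the capacity is one if and only if $\lambda_1\leq\rho(n,T)\lambda_\Gamma$. The main step is a converse that extracts a set system from an arbitrary protocol with small overhead. The usual entropy recursion gives only the necessary condition $\lambda_1\leq(n/T)\lambda_\Gamma$.
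\item We show that the same threshold characterizes symmetric privacy without shared randomness. We also show that, for fixed unequal demands and a fixed fraction of colluding databases, the capacity stays bounded away from one as $n$ grows.
\item For $T=1$, we determine the capacity for $\Gamma\leq3$ and for two families of demands with arbitrary $\Gamma$. The first family contains the case of~\cite{OK22} in which at least half of the classes are desired. The second requires $n$ to be large. For all fixed demands, we determine the capacity up to $O(n^{-2})$.
\end{itemize}

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:free} proves the threshold, and Section~\ref{sec:cap} gives the capacity results for noncolluding databases. Section~\ref{sec:concl} concludes. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[a]=\{1,\dots,a\}$. For index sets $\set S$ and $\set J$, we put $\W^{\set S}=(\W^{(m)}:m\in\set S)$ and $Q_{\set J}=(Q_j:j\in\set J)$. Entropy $\HH$ and mutual information $\II$ are in $p$-ary units.

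\subsection{System Model}
The messages $\W^{(1)},\dots,\W^{(f)}$ are independent and uniform on $\FF_p^{\cL}$. The index set $[f]$ is partitioned into classes $\set M_1,\dots,\set M_\Gamma$, with $\Gamma\geq2$. Each of $n\geq2$ databases stores all messages. Any $T$ databases may collude, where $1\leq T\leq n$.

\subsection{Problem Statement}
A \emph{profile} is a nonzero vector $\lam=(\lambda_1,\dots,\lambda_\Gamma)$ of integers with $\lambda_1\geq\dots\geq\lambda_\Gamma\geq0$. We use
\[
\Lambda(t)=\lambda_1+\dots+\lambda_t,\qquad \mu=\Lambda(\Gamma),\qquad \eta=|\{\gamma:\lambda_\gamma>0\}|,\qquad z=\Gamma-\eta .
\]
Let $\mathfrak S$ be the set of rearrangements of $\lam$. The user has a private \emph{demand} $\dd\in\mathfrak S$ and wants any $d_\gamma$ distinct messages from class $\gamma$, for each $\gamma$. Every class contains at least $\lambda_1$ messages.

The user draws queries $Q^{\dd}_{[n]}$ from a finite set, independently of the messages. Database $j$ returns an answer $A_j^{\dd}$, which is a function of $Q_j^{\dd}$ and $\W^{[f]}$. A protocol must satisfy two conditions.

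\smallskip\noindent[Privacy] For every $\set J\subseteq[n]$ with $|\set J|\leq T$, the distribution of $(Q^{\dd}_{\set J},A^{\dd}_{\set J},\W^{[f]})$ does not depend on $\dd$. Equivalently, the distribution of $Q^{\dd}_{\set J}$ does not depend on $\dd$.

\smallskip\noindent[Correctness] For every $\dd$ and every possible value $q$ of $Q^{\dd}_{[n]}$, there is a \emph{retrieved set} $\Theta=\Theta(\dd,q)\subseteq[f]$ with
\[
|\Theta\cap\set M_\gamma|=d_\gamma\ \ \text{for all }\gamma,\qquad \HH\bigl(\W^{\Theta}\mid A^{\dd}_{[n]},Q^{\dd}_{[n]}=q\bigr)=0 .
\]

The converse in~\cite{OK22} takes the retrieved messages to be the first ones of their classes and uses a restriction on the answers~\cite[Eq.~(6)]{OK22}. We assume neither. Our schemes address only the first $\lambda_1$ positions of each class, so the user need not know the class sizes.

\subsection{Performance Metric}
\begin{definition}
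The download of a protocol is $\cD=\sum_j\HH(A_j^{\dd})$, and its rate is $\cR=\mu\cL/\cD$. The capacity $\cC_{n,T}(\lam)$ is the supremum of the rates of protocols for the profiles $s\lam$, over all positive integers $s$, message lengths, and class sizes.
\end{definition}

Correctness implies $\cR\leq1$. Our converse bounds on $\cR$ hold for all class sizes and do not change when $\lam$ is scaled, so it suffices to prove them for $s=1$.

\subsection{Approximate Inclusion--Exclusion}
Define
\begin{equation}\label{eq:rho}
\rho(n,T)=\min\Bigl\{\max_{k\in[n]}P(k)\ :\ P\in\mathbb R[x],\ \deg P\leq T,\ P(0)=0,\ P(k)\geq1\ \ \forall k\in[n]\Bigr\}.
\end{equation}
The following facts are essentially those of~\cite{LN90}. For completeness, Appendix~\ref{app:LN} proves them in the form that we need.

\begin{lemma}\label{lem:LN}
Let $\rho=\rho(n,T)$.
\begin{enumerate}
\item[(i)] Let $(\set S_j)_{j\in[n]}$ and $(\set S'_j)_{j\in[n]}$ be tuples of random subsets of a finite set. If $\set S_{\set J}$ and $\set S'_{\set J}$ have the same distribution whenever $|\set J|\leq T$, then $\EE|\bigcup_j\set S_j|\leq\rho\,\EE|\bigcup_j\set S'_j|$.
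\item[(ii)] There are nonnegative rationals $\alpha_k,\beta_k$, $k\in[n]$, with $\sum_k\alpha_k=1$, $\sum_k\beta_k=\rho$, and $\sum_k\alpha_k\binom ki=\sum_k\beta_k\binom ki$ for all $i\in[T]$.
\item[(iii)] We have $\rho(n,1)=n$, $\rho(n,2)=\frac1n\lfloor(n+1)^2/4\rfloor$, and
\[
\max\Bigl\{1,\frac n{4T^2}\Bigr\}\leq\rho(n,T)\leq\coth^2\frac T{\sqrt n}\leq1+\frac n{T^2}.
\]
\end{enumerate}
\end{lemma}

\section{Private Retrieval at Rate One}\label{sec:free}

Our main result characterizes the profiles that can be hidden without overhead.

\begin{theorem}\label{thm:free}
Consider $n\geq2$ replicated databases, any $T$ of which may collude, and let $\rho=\rho(n,T)$. Then $\cC_{n,T}(\lam)=1$ if and only if $\lambda_1\leq\rho\lambda_\Gamma$. More precisely:
\begin{enumerate}
\item[(a)] If $\lambda_1\leq\rho\lambda_\Gamma$, then for some positive integer $s$ and all sufficiently large $\cL$, a linear protocol for $s\lam$ has rate exactly one. For $T=1$, one can take $s=1$.
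\item[(b)] If $\lambda_1>\rho\lambda_\Gamma$, then
\[
\frac1{\cC_{n,T}(\lam)}\geq1+\frac{(\lambda_1-\rho\lambda_\Gamma)^2}{9\rho\,n^2\mu^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:fixed}
The random choice of the retrieved set is essential. If $\Theta$ depends only on $\dd$, the problem becomes an instance of~\cite{IH26}. The first two terms of the converse in~\cite[Thm.~1]{IH26}, which holds for all protocols, give $\cD/\cL\geq\mu+\frac1n|\Theta(\dd')\setminus\Theta(\dd)|$ for any two demands. Taking $\dd'=\lam$ and $\dd$ to be its reverse yields
\[
\frac{\cD}{\cL}\geq\mu+\frac1n\sum_{\gamma=1}^\Gamma\max\{\lambda_\gamma-\lambda_{\Gamma+1-\gamma},0\}.
\]
This exceeds $\mu$ for every nonconstant profile.
\end{remark}

\begin{remark}
With collusion, the standard PIR recursion replaces the factor $1/n$ by $T/n$~\cite{SJ18}. After this replacement, the bound~\eqref{eq:conv} below excludes rate one only when $\lambda_1>(n/T)\lambda_\Gamma$. At $T=\sqrt n$, it thus permits a ratio of $\sqrt n$, while the true threshold is less than $2$. By Lemma~\ref{lem:LN}(iii), a fixed profile with $\lambda_1>\lambda_\Gamma>0$ has capacity one when $T/\sqrt n$ is sufficiently small, and capacity less than one when $T/\sqrt n$ is sufficiently large.
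\end{remark}

The gap in Theorem~\ref{thm:free}(b) shrinks with $n$. When a fixed fraction of the databases collude, it can be made independent of $n$.

\begin{corollary}\label{cor:linear}
Let $\lambda_1>\lambda_\Gamma$ and let $\kappa$ be a positive integer. There are $b$ and $c>0$, depending only on $\lam$ and $\kappa$, such that $\cC_{n,T}(\lam)\leq1-c$ whenever $b\leq T\leq n\leq\kappa T$.
\end{corollary}

For instance, $\lam=(2,1)$ has $\cC_{2,1}(\lam)=1$, but $\limsup_{T\to\infty}\cC_{2T,T}(\lam)<1$.

For the next statement, each database may randomize its answer with its own independent private coins. The retrieved set is still a function of $(\dd,q)$. A protocol is \emph{symmetrically private} if, in addition to privacy and correctness, $\II(\W^{[f]\setminus\Theta};A^{\dd}_{[n]}\mid Q^{\dd}_{[n]}=q)=0$ for all $\dd$ and $q$. In classical PIR this is impossible unless the databases share randomness~\cite{GIKM}.

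\begin{corollary}\label{cor:sym}
A symmetrically private protocol without shared randomness exists for some multiple of $\lam$ if and only if $\lambda_1\leq\rho(n,T)\lambda_\Gamma$. In that case, one with rate one exists.
\end{corollary}

\subsection{Converse proof of Theorem~\ref{thm:free}}

At rate exactly one, the answers depend only on retrieved messages. We could then apply Lemma~\ref{lem:LN}(i) to the sets of messages on which the individual answers depend. This argument does not bound the capacity: one extra downloaded sum can involve every message, and its relative cost vanishes as $s$ grows. The next lemma supplies sets that tolerate such overhead.

\begin{lemma}\label{lem:foot}
Consider a protocol for $\lam$ of rate $\cR$. Let $\epsilon=1/\cR-1$ and $\delta>0$. There are maps $q_j\mapsto\set S_j(q_j)\subseteq[f]$, not depending on the demand, such that for every $\dd$ the set $\set U^{\dd}=\bigcup_j\set S_j(Q_j^{\dd})$ satisfies
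\[
\EE|\set U^{\dd}\setminus\Theta|\leq\frac{n\mu\epsilon}\delta,\qquad \EE|\Theta\setminus\set U^{\dd}|\leq n\mu(\epsilon+\delta).
\]
\end{lemma}
Lemma~\ref{lem:foot} is proved in Appendix~\ref{app:foot}.

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
Choose demands with $d_1=\lambda_1$ and $d'_1=\lambda_\Gamma$. The set $\set S_j(Q_j)\cap\set M_1$ is a function of $Q_j$ alone. By privacy, any $T$ of these sets have the same joint distribution under $\dd$ and $\dd'$. Lemmas~\ref{lem:LN}(i) and~\ref{lem:foot} give
\[
\lambda_1-n\mu(\epsilon+\delta)\leq\EE|\set U^{\dd}\cap\set M_1|\leq\rho\,\EE|\set U^{\dd'}\cap\set M_1|\leq\rho\Bigl(\lambda_\Gamma+\frac{n\mu\epsilon}\delta\Bigr).
\]
Hence $\lambda_1-\rho\lambda_\Gamma\leq n\mu(\epsilon+\delta+\rho\epsilon/\delta)$ for every $\delta>0$. The left side is positive, so $\epsilon>0$. If $\epsilon\leq1$, the choice $\delta=\sqrt{\rho\epsilon}$ gives $\lambda_1-\rho\lambda_\Gamma\leq3n\mu\sqrt{\rho\epsilon}$, which is the stated bound. If $\epsilon>1$, the bound holds because its fraction is less than one.
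\end{proof}

\subsection{Achievability of Theorem~\ref{thm:free}}\label{sec:ach}

All our schemes first specify a redundant collection of sums at each database and then compress it. Call the first $\lambda_1$ messages of every class the \emph{workspace}, and let $\set G$ be the group of permutations of the workspace that preserve each class. We identify a sum of distinct messages with its incidence vector over $\FF_p$. A single message is also regarded as a sum.

\begin{definition}
A \emph{template} for $\lam$ assigns to each $\dd\in\mathfrak S$ sets $\set V_1^{\dd},\dots,\set V_n^{\dd}$ of sums of workspace messages such that:
\begin{enumerate}
\item[(P)] For all $\dd,\dd'$ and all $\set J$ with $|\set J|\leq T$, some $\pi\in\set G$ satisfies $\pi(\set V_j^{\dd})=\set V_j^{\dd'}$ for every $j\in\set J$.
\item[(C)] The span of $\bigcup_j\set V_j^{\dd}$ contains at least $d_\gamma$ single messages of class $\gamma$, for every $\gamma$.
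\end{enumerate}
Its \emph{rank} is the largest dimension of these spans. It has \emph{loads} $\ell_1,\dots,\ell_n$ if, for every $\dd$, a basis of the span can be formed by selecting at most $\ell_j$ sums from each $\set V_j^{\dd}$.
\end{definition}

\begin{lemma}\label{lem:comp}
For all sufficiently large $\cL$:
\begin{enumerate}
\item[(i)] A template for $\lam$ with loads $\ell_1,\dots,\ell_n$ gives a linear protocol for $\lam$ with $\cD\leq\cL\sum_j\ell_j$.
\item[(ii)] A template for $\lam$ of rank $K$ gives a linear protocol for $n\lam$ of rate at least $\mu/K$.
\end{enumerate}
\end{lemma}
Lemma~\ref{lem:comp} is proved in Appendix~\ref{app:comp}. To prove Theorem~\ref{thm:free}(a), we construct templates that consist only of desired single messages. Note that $\lambda_1\leq\rho\lambda_\Gamma$ implies $\lambda_\Gamma>0$.

\medskip\noindent\textbf{\textit{Construction for general $T$:}} Take $\alpha$ and $\beta$ from Lemma~\ref{lem:LN}(ii). Given $\dd$, treat each class $\gamma$ as follows.
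\begin{enumerate}
\item Since $\lambda_\Gamma\leq d_\gamma\leq\rho\lambda_\Gamma$, there is a rational $t\in[0,1]$ with $d_\gamma=\lambda_\Gamma(1-t+t\rho)$. Put $\nu_k=\lambda_\Gamma((1-t)\alpha_k+t\beta_k)$, so that $\sum_k\nu_k=d_\gamma$.
\item Partition the first $d_\gamma$ messages of the class into cells indexed by the nonempty sets $\set B\subseteq[n]$, where cell $\set B$ has $\nu_{|\set B|}/\binom n{|\set B|}$ messages. These finitely many rational numbers are integers once $\lam$ is replaced by a suitable multiple.
\item Put the messages of cell $\set B$ in $\set V_j^{\dd}$ exactly when $j\in\set B$.
\end{enumerate}

\noindent\textbf{\textit{Privacy:}} Let $\set I\subseteq[n]$ have size $i\in[T]$. The number of messages of class $\gamma$ in $\bigcap_{j\in\set I}\set V_j^{\dd}$ is
\[
\sum_{k=i}^n\nu_k\frac{\binom{n-i}{k-i}}{\binom nk}=\frac1{\binom ni}\sum_k\nu_k\binom ki=\frac{\lambda_\Gamma}{\binom ni}\sum_k\alpha_k\binom ki,
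\]
which does not depend on $\dd$. Fix $\set J$ with $|\set J|\leq T$. By inclusion--exclusion, every region of the Venn diagram of $(\set V_j^{\dd})_{j\in\set J}$ within the workspace of class $\gamma$, including the outer region, has a size independent of $\dd$. Matching the regions for $\dd$ with those for $\dd'$ gives the permutation in (P).

\smallskip\noindent\textbf{\textit{Correctness and rate:}} The union of the sets $\set V_j^{\dd}$ consists of exactly $d_\gamma$ messages of each class $\gamma$. Thus (C) holds, the rank is $\mu$, and Lemma~\ref{lem:comp}(ii) gives rate one.

\smallskip\noindent\textbf{\textit{No scaling for $T=1$:}} Here $\lambda_1\leq n\lambda_\Gamma$. List the first $d_\gamma$ messages of each class, class after class, and deal the list cyclically to the databases. The number $\ell_j$ dealt to database $j$ depends only on $\mu$, $n$, and $j$, and $\sum_j\ell_j=\mu$. Each database receives at most $\lceil d_\gamma/n\rceil\leq\lambda_\Gamma$ messages of class $\gamma$. Complete its set with other listed messages until it has exactly $\lambda_\Gamma$ from each class, which is possible since $d_\gamma\geq\lambda_\Gamma$. These sets form a template with loads $\ell_1,\dots,\ell_n$, and Lemma~\ref{lem:comp}(i) gives rate one for $\lam$ itself. This completes the proof of Theorem~\ref{thm:free}.

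\begin{example}
Let $n=3$, $T=2$, and $\lam=(4,3)$, which lies on the threshold $\rho(3,2)=4/3$. Let $x_0,\dots,x_3$ be the desired messages of the favorite class, and $y_1,y_2,y_3$ those of the other class. The template is
\[
\set V_1=\{x_0,x_1,y_2,y_3\},\qquad \set V_2=\{x_0,x_2,y_1,y_3\},\qquad \set V_3=\{x_0,x_3,y_1,y_2\}.
\]
In either class, each set has two messages and any two sets share one. Only the triple intersection distinguishes the classes. By Theorem~\ref{thm:free}(b), the profile $(3,2)$ has capacity less than one, although its ratio equals $n/T$.
\end{example}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By Lemma~\ref{lem:LN}(iii), $\rho(2\kappa b,b)\leq\coth^2\sqrt{b/(2\kappa)}$, which tends to $1$ as $b\to\infty$. Fix an integer $b$ with $\rho(2\kappa b,b)\lambda_\Gamma<\lambda_1$. If $T\geq b$, then $2\kappa b\lfloor T/b\rfloor\geq\kappa T\geq n$. We can therefore divide the databases into $2\kappa b$ possibly empty groups of size at most $\lfloor T/b\rfloor$. Regard each group as one database. The resulting protocol is private against any $b$ databases, and its download is no larger. Hence $\cC_{n,T}(\lam)\leq\cC_{2\kappa b,b}(\lam)<1$.
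\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
In the protocols of Section~\ref{sec:ach}, the answers are functions of the retrieved messages once the queries are fixed. This proves sufficiency.

For necessity, let $\set S_j(q_j)$ be the set of $m$ such that changing only the value of $\W^{(m)}$ can change the distribution of the answer to $q_j$. Fix $\dd$ and $q$. Since $\W^\Theta$ is a function of $A_{[n]}$, symmetric privacy implies $\II(\W^{[f]\setminus\Theta};A_{[n]}\mid\W^\Theta)=0$. All values of the messages have positive probability, so $\set S_j(q_j)\subseteq\Theta$ for every $j$. Given the messages, the answers are independent. Hence a message outside $\bigcup_j\set S_j(q_j)$ has no effect on their joint distribution and cannot be decoded. It follows that $\bigcup_j\set S_j(q_j)=\Theta$. Applying Lemma~\ref{lem:LN}(i) within $\set M_1$ to demands with $d_1=\lambda_1$ and $d_1'=\lambda_\Gamma$ gives $\lambda_1\leq\rho\lambda_\Gamma$.
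\end{proof}

\section{Capacity for Noncolluding Databases}\label{sec:cap}

We now set $T=1$ and study the cost of privacy beyond the threshold. It is convenient to state the results for the normalized download $\Delta(\lam)=\mu/\cC_{n,1}(\lam)$. Recall that $z$ is the number of undesired classes, and put $\Lambda(0)=0$.

\begin{theorem}\label{thm:cap}
Consider $n\geq2$ noncolluding replicated databases. For all positive integers $t_1,\dots,t_h$ with sum at most $\Gamma$,
\begin{equation}\label{eq:conv}
\Delta(\lam)\geq\sum_{i=1}^h\frac{\Lambda(t_i)}{n^{i-1}} .
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] Let $k=|\{\gamma:\lambda_\gamma<\lambda_1/n\}|$. If $k\leq1$ or $\lambda_k=\lambda_1$, and in particular if $\Gamma=2$, then
\[
\Delta(\lam)=\sum_{\gamma=1}^\Gamma\max\Bigl\{\lambda_\gamma,\frac{\lambda_1}n\Bigr\}.
\]
\item[(b)] If $\Gamma=3$, then
\[
\Delta(\lam)=\max\Bigl\{\lambda_1+\lambda_2+\lambda_3,\ \ \lambda_1+\lambda_2+\frac{\lambda_1}n,\ \ \lambda_1+\frac{\lambda_1}n+\frac{\lambda_1}{n^2}\Bigr\}.
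\]
\item[(c)] If $z\geq1$, $\lambda_z>\lambda_{z+1}$, and $n\geq\Lambda(z)\max\bigl\{\frac1{\lambda_\eta},\frac{2^{\Gamma+1}}{\lambda_z-\lambda_{z+1}}\bigr\}$, then
\[
\Delta(\lam)=\mu+\frac{\Lambda(z)}n .
\]
\item[(d)] For every profile and every $n\geq\max\{2^{\Gamma+1},2\mu/\lambda_\eta\}$,
\[
0\leq\Delta(\lam)-\mu-\frac{\Lambda(z)}n\leq\frac{2^{\Gamma+1}\mu}{n^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\Gamma/2\leq\eta<\Gamma$. If the positive demands are equal, part (a) recovers the capacity $[1+(\Gamma-\eta)/(n\eta)]^{-1}$ of~\cite[Thm.~2]{OK22}. If they are distinct, then $\lambda_z>\lambda_{z+1}$, and part (c) gives the capacity for all large $n$.
\end{remark}

\subsection{Converse proof of Theorem~\ref{thm:cap}}

We use the recursion of~\cite{SJ17,BU18,OK22}. Because the retrieved set is random, we condition on entire classes.

\begin{proof}[Proof of~\eqref{eq:conv}]
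For $\set K\subseteq[\Gamma]$, let $\bm X_{\set K}$ denote all messages of the classes in $\set K$. By privacy,
\[
F(\set K)=\sum_{j=1}^n\HH(A_j^{\dd}\mid Q_j^{\dd},\bm X_{\set K})
\]
does not depend on $\dd$. The queries are independent of the messages, so each $Q_j^{\dd}$ here can be replaced by $Q^{\dd}_{[n]}$. Let $\set K'$ be a set of $t$ classes disjoint from $\set K$, and let $\dd$ place the $t$ largest demands on $\set K'$. Then
\begin{align*}
F(\set K)&\geq\HH(A^{\dd}_{[n]}\mid Q^{\dd}_{[n]},\bm X_{\set K})\\
&=\II(A^{\dd}_{[n]};\bm X_{\set K'}\mid Q^{\dd}_{[n]},\bm X_{\set K})+\HH(A^{\dd}_{[n]}\mid Q^{\dd}_{[n]},\bm X_{\set K\cup\set K'})\\
&\geq\Lambda(t)\cL+\tfrac1nF(\set K\cup\set K').
\end{align*}
For the first term in the last step, each value of the queries lets the user decode $\Lambda(t)$ messages of $\bm X_{\set K'}$, and these are independent of $\bm X_{\set K}$. For the second term, a joint entropy is at least the average of the individual entropies. Starting from $\cD\geq F(\emptyset)$ and using disjoint sets of sizes $t_1,\dots,t_h$ proves~\eqref{eq:conv}.
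\end{proof}

The lower bound in (a) follows from the sequence $(\Gamma-k,k)$, and those in (c) and (d) from $(\eta,z)$, with a zero entry omitted. The three bounds in (b) follow from $(3)$, $(2,1)$, and $(1,1,1)$.

\subsection{Achievability of Theorem~\ref{thm:cap}}

By Lemma~\ref{lem:comp}(ii), a template for $s\lam$ of rank at most $sK$ shows that $\Delta(\lam)\leq K$. We may therefore work with rational profiles and clear denominators at the end. We use two operations. First, templates for $\lam$ and $\lam'$ on disjoint workspaces combine into a template for $\lam+\lam'$, whose rank is at most the sum of their ranks. Second, a template for $\lam'$ gives one for $\lam$ if $\lambda'_1=\lambda_1$ and $\lambda'_\gamma\geq\lambda_\gamma$ for all $\gamma$.

\begin{proof}[Proof of (a) and (b)]
For (a), raise every entry below $\lambda_1/n$ to $\lambda_1/n$ and use the template of Section~\ref{sec:ach}. Its rank is the sum of the new entries.

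For (b), the case $\lambda_2\geq\lambda_1/n$ follows from (a). Otherwise, raise both $\lambda_2$ and $\lambda_3$ to $b=\max\{\lambda_2,\lambda_1/n^2\}$. Since $\lambda_1/n^2\leq b\leq\lambda_1/n$, the profile $(\lambda_1,b,b)$ is a nonnegative rational combination of $(n,1,1)$ and $(n^3,n,n)$. The first has a template of rank $n+2$ by Section~\ref{sec:ach}.

For the second, we use the three-message query structure of~\cite{SJ17}, with whole messages in place of symbols. Call the favorite class $X$ and the others $Y$ and $Z$. Each database receives:
\begin{itemize}
\item one new single message of each class, and $n-1$ sums of a new $Y$-message and a new $Z$-message;
\item each single $Y$-message, single $Z$-message, and $(Y+Z)$-sum of every other database, with a new $X$-message added to it.
\end{itemize}
A database thus has one single message per class, $n-1$ sums per pair of classes, and $(n-1)^2$ sums of three messages, with no message repeated. This gives (P). The span contains $n^3$ messages of $X$ and $n$ messages of each other class, and there are $n^3+n^2+n$ sums in total.

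For each of these two profiles $(u,v,v)$, the rank is at most $(1+1/n)u+v$. Combining the templates gives $\Delta(\lam)\leq(1+1/n)\lambda_1+b$, as required.
\end{proof}

Parts (c) and (d) use a template in which every database has $x_k$ sums for each set of $k$ classes, each sum containing one message from each of these classes. The number of its sums that involve at least one of $t$ given classes is
\begin{equation}\label{eq:r}
r(t)=\sum_{k=1}^\Gamma x_k\left[\binom\Gamma k-\binom{\Gamma-t}k\right].
\end{equation}

\begin{lemma}\label{lem:sum}
Let $z\geq1$, and let $x_1,\dots,x_\Gamma$ be nonnegative rationals such that
\begin{align}
n\,r(t)&\geq\Lambda(t)\quad\text{for all }t\in[\eta],\label{eq:c1}\\
r(1)&\leq\min\{\lambda_\eta,nx_1,\dots,nx_z\}.\label{eq:c2}
\end{align}
Then $\Delta(\lam)\leq\mu+r(z)$.
\end{lemma}
Lemma~\ref{lem:sum} is proved in Appendix~\ref{app:sum}. It remains to choose $n\,r$ so that it lies above the concave function $\Lambda$ and touches it, or nearly touches it, at $z$.

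\begin{proof}[Proof of (c) and (d)]
If $z=0$, the hypothesis of (d) gives $\lambda_1\leq n\lambda_\Gamma$, and Theorem~\ref{thm:free} applies. Let $1\leq z<\Gamma$. For nonnegative rationals $a,c,y$, set
\[
nx_1=a+c,\qquad nx_k=c\ \ (2\leq k\leq z),\qquad nx_\Gamma=y,
\]
and let the other $x_k$ be zero. For $t\geq1$, we get
\[
n\,r(t)=y+at+cB(t),\qquad B(t)=\sum_{k=1}^z\left[\binom\Gamma k-\binom{\Gamma-t}k\right]\in[0,2^\Gamma].
\]
Since $r$ is nondecreasing, \eqref{eq:c2} holds whenever $r(z)\leq\min\{\lambda_\eta,c\}$.

For (c), put $g=(\lambda_z-\lambda_{z+1})/2$ and take
\[
a=\lambda_z-g,\qquad c=2^{-\Gamma}g,\qquad y=\Lambda(z)-az-cB(z).
\]
Then $y\geq zg-g\geq0$ and $n\,r(z)=\Lambda(z)$. The increments of $\Lambda$ are at least $a+g$ up to $z$ and at most $a-g$ after $z$. Hence $\Lambda(t)\leq\Lambda(z)+a(t-z)-g|t-z|$. For $t\neq z$, it follows that
\[
n\,r(t)-\Lambda(t)\geq g|t-z|+c\bigl(B(t)-B(z)\bigr)\geq g-2^\Gamma c=0 .
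\]
Thus~\eqref{eq:c1} holds. The assumption on $n$ says exactly that $r(z)=\Lambda(z)/n\leq\min\{\lambda_\eta,c\}$, so Lemma~\ref{lem:sum} proves (c).

For (d), take $a=\lambda_z$, $c=2\mu/n$, and $y=\Lambda(z)-z\lambda_z$. Concavity gives $n\,r(t)\geq\Lambda(z)+\lambda_z(t-z)\geq\Lambda(t)$. Since $n\geq2^{\Gamma+1}$,
\[
n\,r(z)\leq\Lambda(z)+\frac{2^{\Gamma+1}\mu}n\leq2\mu .
\]
Therefore $r(z)\leq c\leq\lambda_\eta$, and Lemma~\ref{lem:sum} proves (d).
\end{proof}

\section{Conclusion}\label{sec:concl}

With unequal demands, a pliable user can encode her preferences in the overlaps of her queries. For one-round protocols on replicated databases, and after a common scaling of the demands, this removes the whole download overhead when $\lambda_1\leq\rho(n,T)\lambda_\Gamma$. Beyond this threshold, the rate of every protocol is bounded away from one. Without collusion, we also found the capacity in the cases listed in Theorem~\ref{thm:cap}. We have not determined it for all remaining profiles with $\Gamma\geq4$, nor beyond the threshold when $T\geq2$. We have also made no attempt to minimize the scaling factor or the message length.

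\appendices

\section{Proof of Lemma~\ref{lem:LN}}\label{app:LN}

The minimum in~\eqref{eq:rho} is a linear program with rational data. It is feasible, since $P(x)=x$ is allowed, and its value is at least $1$. Let $P$ be optimal. Since $P(0)=0$, it is a linear combination of $\binom x1,\dots,\binom xT$.

(i) Let $k(m)$ be the number of sets $\set S_j$ that contain $m$. Then
\[
\Bigl|\bigcup_j\set S_j\Bigr|\leq\sum_mP(k(m))\leq\rho\Bigl|\bigcup_j\set S_j\Bigr|,\qquad \sum_m\binom{k(m)}i=\sum_{|\set I|=i}\Bigl|\bigcap_{j\in\set I}\set S_j\Bigr| .
\]
The identity, for $i\in[T]$, shows that $\EE\sum_mP(k(m))$ is the same for the two tuples. The inequalities then give the claim.

(ii) Write~\eqref{eq:rho} as the minimization of $u$ subject to $1\leq P(k)\leq u$ for $k\in[n]$. Assign multipliers $\beta_k\geq0$ to the lower constraints and $\alpha_k\geq0$ to the upper ones. The dual program maximizes $\sum_k\beta_k$ subject to $\sum_k\alpha_k=1$ and $\sum_k(\alpha_k-\beta_k)\binom ki=0$ for $i\in[T]$. It has a rational optimal solution of value $\rho$.

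(iii) For $T=1$, the optimal polynomial is $x$. For $T=2$, put $k=\lfloor(n+1)/2\rfloor$. The polynomial $x(n+1-x)/n$ gives $\rho\leq k(n+1-k)/n$. The dual solution with $\alpha_k=1$, $\beta_1=\frac{k(n-k)}{n-1}$, $\beta_n=\frac{k(k-1)}{n(n-1)}$, and all other entries zero has the same value.

For the general upper bound, let $C_T$ be the Chebyshev polynomial of degree $T$. Put $\omega=\ln\frac{\sqrt n+1}{\sqrt n-1}\geq\frac2{\sqrt n}$, so that $\cosh\omega=\frac{n+1}{n-1}$. The polynomial
\[
\frac{\cosh(T\omega)-C_T\bigl(\frac{n+1-2x}{n-1}\bigr)}{\cosh(T\omega)-1}
\]
vanishes at $0$, and on $[1,n]$ it lies between $1$ and $\coth^2(T\omega/2)\leq\coth^2(T/\sqrt n)$. Also, $\coth^2v=1+1/\sinh^2v\leq1+1/v^2$ for $v>0$.

For the lower bound, we may assume $T^2\leq n/2$. Let $M$ be the maximum of $|P|$ on the real interval $[0,n]$. Markov's inequality for polynomials gives $|P'|\leq2T^2M/n$ there. Each point of the interval is within $1/2$ of an integer at which $|P|\leq\rho$. Hence $M\leq\rho+T^2M/n$, so $M\leq2\rho$. Finally, $1\leq P(1)-P(0)\leq4T^2\rho/n$.\hfill$\square$

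\section{Proof of Lemma~\ref{lem:foot}}\label{app:foot}

For a query $q_j$ to database $j$ and a set $\set S\subseteq[f]$, define
\[
h_j(\set S)=\frac1{\cL}\HH(A_j\mid\W^{\set S},Q_j=q_j)=\frac1{\cL}\HH(A_j,\W^{\set S}\mid Q_j=q_j)-|\set S| .
\]
This function is nonnegative and nonincreasing, and the second expression shows that it is submodular. It depends only on $j$ and $q_j$. Since the queries are independent of the messages, conditioning on the other queries does not change it. Let $\set S_j=\set S_j(q_j)$ minimize
\[
h_j(\set S)+\delta|\set S|,
\]
with ties broken by a fixed rule.

Fix $\dd$ and condition all entropies on $Q^{\dd}_{[n]}=q$. Put $\set U=\bigcup_j\set S_j$ and $e=\HH(A_{[n]}\mid\W^\Theta)/\cL$. Then $h_j(\Theta)\leq e$ for every $j$. By correctness, $e=\HH(A_{[n]})/\cL-\mu$, so averaging over $q$ gives
\begin{equation}\label{eq:excess}
\EE\,e\leq\cD/\cL-\mu=\epsilon\mu .
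\end{equation}

We first bound the number of messages in $\set S_j$ that are not retrieved:
\[
\delta|\set S_j\setminus\Theta|\stackrel{(a)}\leq h_j(\set S_j\cap\Theta)-h_j(\set S_j)\stackrel{(b)}\leq h_j(\Theta)-h_j(\set S_j\cup\Theta)\leq e .
\]
Here $(a)$ compares the minimizer $\set S_j$ with $\set S_j\cap\Theta$, and $(b)$ is submodularity. Summing over $j$ gives $|\set U\setminus\Theta|\leq ne/\delta$.

Next, comparing $\set S_j$ with $\Theta$ gives $h_j(\set S_j)\leq e+\delta\mu$. Therefore
\[
|\Theta\setminus\set U|=\frac1{\cL}\HH(\W^{\Theta\setminus\set U}\mid\W^{\set U})\stackrel{(c)}\leq\frac1{\cL}\HH(A_{[n]}\mid\W^{\set U})\stackrel{(d)}\leq\sum_jh_j(\set S_j)\leq n(e+\delta\mu),
\]
where $(c)$ follows from correctness, and $(d)$ from subadditivity and $\set S_j\subseteq\set U$. Taking expectations in both bounds and using~\eqref{eq:excess} proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

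(i) The user draws $\pi$ uniformly from $\set G$ and sends the unordered set $\pi(\set V_j^{\dd})$ to database $j$. A uniform element of $\set G$ composed with a fixed one is again uniform, so (P) implies privacy.

Regard a set $\set V$ of sums as a matrix, with its rows in a fixed order. For each $j$ and each possible query $\set V$, introduce an $\ell_j\times|\set V|$ matrix $G_{j,\set V}$ of new indeterminates. Fix $(\dd,\pi)$, let $\set V_1,\dots,\set V_n$ be the resulting queries, and let $K'$ be the dimension of their joint span. Stack the $n$ matrices $G_{j,\set V_j}\set V_j$. By the definition of the loads, some assignment of zeros and ones to the indeterminates selects a basis of the joint span. Hence some minor of order $K'$ of the stacked matrix is a nonzero polynomial over $\FF_p$.

The product of these minors over the finitely many pairs $(\dd,\pi)$ is nonzero. Once $p^{\cL}$ exceeds its degree, it is nonzero at some point with coordinates in $\FF_{p^{\cL}}$. Fix such a point publicly, and view each message as an element of $\FF_{p^{\cL}}$. On query $\set V$, database $j$ evaluates the sums in $\set V$ and returns their image under $G_{j,\set V}$. This answer has $\ell_j\cL$ symbols of $\FF_p$. For every $(\dd,\pi)$, the downloaded combinations lie in the joint span and have rank $K'$, so they generate it. Correctness follows from (C).

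(ii) Take $n$ copies of the template on disjoint workspaces. In copy $i$, give database $j$ the set $\set V^{\dd}_{j+i}$, with indices modulo $n$. Properties (P) and (C) hold copy by copy, so this is a template for $n\lam$. For each $\dd$, choose a basis of the original span that takes $b_j$ sums from $\set V_j^{\dd}$. The copies of this basis take $\sum_ib_{j+i}\leq K$ sums from database $j$. All loads can thus be taken equal to $K$, and (i) retrieves $n\mu$ messages with $\cD\leq nK\cL$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

The hypotheses are preserved when $\lam$ and the $x_k$ are scaled together. We may therefore assume that all $x_k$ and $\lambda_\gamma/n$ are integers. Give each database $x_{|\set K|}$ \emph{frames} of type $\set K$ for every nonempty $\set K\subseteq[\Gamma]$. A frame of type $\set K$ has one slot for each class in $\set K$, so a database has $r(1)$ slots per class. We fill each slot with a workspace message of its class, never using a message twice at the same database. The sums of the filled frames form $\set V_j^{\dd}$. Any two such fillings of one database differ by an element of $\set G$, so (P) holds for $T=1$.

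Fix $\dd$, and let $\set Z$ be its set of $z$ undesired classes.

\smallskip\noindent\textit{Step 1: Undesired slots.} For nonempty $\set Y\subseteq\set Z$, let $N_{\set Y}$ be the number of frames at one database whose type meets $\set Z$ exactly in $\set Y$. Prepare $N_{\set Y}$ tuples, each with one message from every class in $\set Y$, using no message in two tuples. Over all $\set Y$, this makes $r(z)$ tuples and uses $r(1)\leq\lambda_1$ messages of each undesired class.

At every database, assign the tuples for $\set Y$ bijectively to the corresponding $N_{\set Y}$ frames. Of these frames, $x_{|\set Y|}$ have type exactly $\set Y$. By~\eqref{eq:c2}, $nx_{|\set Y|}\geq r(1)\geq N_{\set Y}$. We can therefore choose the bijections so that each tuple fills a frame of type exactly $\set Y$ at some database. The sum of each tuple then belongs to the joint span.

\smallskip\noindent\textit{Step 2: Placing the desired messages.} For each desired class $\gamma$, divide its first $d_\gamma$ messages equally among the databases. We say that a database \emph{owns} its share. The messages that it owns in any $t$ desired classes number at most $\Lambda(t)/n$, and $r(t)$ of its frames have a slot for at least one of these classes. By~\eqref{eq:c1} and Hall's theorem, its owned messages can be placed in distinct frames.

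If a frame of type $\{\gamma\}$ is empty while an owned message of class $\gamma$ is in a larger frame, move that message to the empty frame. Repeat this as long as possible. Call the owned messages that end in one-slot frames \emph{plain}. Over all databases, class $\gamma$ has $\min\{nx_1,d_\gamma\}$ plain messages, which is at least $r(1)$ by~\eqref{eq:c2}.

\smallskip\noindent\textit{Step 3: Remaining slots.} Each database has $r(1)-d_\gamma/n$ empty slots of the desired class $\gamma$. At least this many plain messages of the class are owned by other databases. Use distinct such messages to fill the slots.

\smallskip\noindent\textit{Correctness and rank.} The plain messages and the tuple sums belong to the joint span. Every other desired message lies, at its owner, in a frame whose remaining entries are plain messages and at most one tuple. It therefore also belongs to the span, and (C) holds. Conversely, the sum of any frame consists of desired messages and at most one tuple sum. The rank is thus at most $\mu+r(z)$, and Lemma~\ref{lem:comp}(ii) completes the proof.\hfill$\square$

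\end{document}
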